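# A Short Convergence Proof for a Primal-Dual Proximal Point Algorithm for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iwaoka, Fukushima and Ibaraki introduced a primal-dual proximal point algorithm with a Gauss-Seidel-like inner loop for monotone variational inequalities. It converges when the constraint mapping is $L$-Lipschitz, the proximal parameters are smaller than $1/L$ and bounded away from zero, the tolerances are summable, and a solution with Lagrange multipliers exists. We give a short proof of this theorem, in which one identity and the monotonicity of the Karush-Kuhn-Tucker mapping control both loops. The error of an inner step has no primal component, and this reduces the analysis of the inner loop to one line of inequalities. The proof needs no exact solution of the subproblem, no maximality of the Karush-Kuhn-Tucker mapping, and no convergence theorem for the proximal point algorithm.

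**Key Words:** Variational inequality problem, primal-dual proximal point algorithm, monotone mapping, quasi-Fejér convergence.

## 1. Introduction

Let $F:R^N\to R^N$ be maximal monotone, and consider the problem

$$\text{[VI]}\qquad \text{Find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in X,$$

on the nonempty set

$$X=\{x\in S \mid g(x)\le 0,\ h(x)=0\}.$$

Here $S\subset R^N$ is a closed convex polyhedron, $g:R^N\to R^M$ has convex, continuously differentiable components, and $h(x)=Ax-b\in R^P$. We assume throughout that $g$ is Lipschitz continuous with constant $L_g$.

To treat the two kinds of constraints together, put

$$G=(g,h),\qquad K=R^M_+\times R^P,\qquad L=\big(L_g^2+\rho(A^TA)\big)^{1/2},$$

where $\rho$ is the spectral radius. Then $G$ is $L$-Lipschitz. With multipliers $y=(\lambda,\pi)$, the Karush-Kuhn-Tucker (KKT) mapping is

$$T=H+N_{S\times K},\qquad H(x,y)=\big(F(x)+\nabla G(x)y,\ -G(x)\big). \tag{1.1}$$

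The columns of $\nabla G$ are the gradients of the components of $G$. The symbol $N_C$ stands for the normal cone mapping of $C$, whose values are empty outside $C$.

Three textbook facts are needed to set up the problem and the algorithm. None of them concerns the convergence of an iteration.

* **(a)** A single-valued maximal monotone mapping on $R^N$ is continuous, since it is locally bounded and has a closed graph [10, Chapter 12].
* **(b)** If $\Phi:R^N\to R^N$ is continuous and strongly monotone, then $0\in\Phi(z)+N_S(z)$ has exactly one solution [3, Theorem 2.3.3].
* **(c)** If $0\in T(x^*,y^*)$, then $x^*$ solves VI. Conversely, every solution $x^*$ has such a multiplier $y^*$ under Slater's condition that $g(x)<0$ for some $x\in X$. This is the KKT theorem [7, Theorems 28.2 and 28.3] for minimizing $\langle F(x^*),\cdot\rangle$ over $X$.

Rockafellar [9] applied the proximal point algorithm to $T$. Iwaoka, Fukushima and Ibaraki [4] solve its subproblems by alternating primal and dual updates, which preserves separability. Their main result [4, Theorem 2] is the convergence of the whole primal-dual sequence whenever a solution exists. A solution there must be understood to include its multipliers, which [4, Section 1] obtains from Slater's condition. We show after Theorem 2 that the conclusion fails whenever no multipliers exist.

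The proof in [4], which is the only earlier one known to us, starts from the maximal monotonicity of $T$. This supplies an exact solution of each subproblem. The inner iterates are compared with that solution through separate estimates for $F$, $g$, $h$ and the multiplier updates. A second calculation bounds the distance from the output of the inner loop to the exact solution. Rockafellar's theorem on inexact proximal iterations [8, Theorem 1] then gives convergence.

We never introduce the exact solution. Every inner iterate satisfies a perturbed proximal equation, and the perturbation has zero primal component. Applying monotonicity to two consecutive inner iterates shows that the inner loop halts. Applying it to an outer iterate and a zero of $T$ shows that the outer loop converges.

The ingredients have known sources. The perturbed equation appears in [4, (3.20)-(3.23)], where it is used only for the last inner iterate; errors of this form are also studied by Eckstein [2]. The monotonicity of $T$ is classical [9], and expressing monotonicity as $\|p-q\|\le\|p+q\|$ goes back to Minty [5]. Our outer argument, which is given in full, is a finite-dimensional form of the quasi-Fejér argument of [8]; see also Svaiter [11]. What we add is the observation that the same equation, combined with Minty's inequality, settles the inner loop for the full parameter range. Related methods include that of Chen and Teboulle [1], which adds a multiplier correction, and that of Nemirovski [6], whose inner fixed-point loop requires the whole mapping to be Lipschitz. Their iterations differ from the one studied here.

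Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 specializes the result to traffic assignment, and Section 5 gives closing comments.

## 2. Algorithm

Given $w=(x,y)$ and $c>0$, the proximal subproblem asks for $v$ with $w\in v+cT(v)$. The following procedure of [4] solves it approximately. We write $P_K$ for the projection onto $K$, so that

$$P_K(y+cG(z))=\big(\max\{\lambda+cg(z),0\},\ \pi+ch(z)\big),$$

with the maximum taken componentwise.

**Procedure SSP$(w;c,\epsilon)$.**

*Step 1:* Set $z_0:=x$ and $l:=0$.

*Step 2:* Set $\mu_l:=P_K(y+cG(z_l))$, and find $z_{l+1}$ with

$$0\in F(z_{l+1})+\nabla G(z_{l+1})\mu_l+N_S(z_{l+1})+\frac1c(z_{l+1}-x). \tag{2.1}$$

*Step 3:* If $\|z_{l+1}-z_l\|\le\epsilon$, return $(z_{l+1},\mu_l)$. Otherwise increase $l$ by one and go to Step 2.

Since $\mu_l\in K$, the function $\langle\mu_l,G(\cdot)\rangle$ is convex and its gradient is monotone. By (a) and (b), the point $z_{l+1}$ therefore exists and is uniquely determined by $z_l$.

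The outer iteration uses positive parameters such that

$$c^{(k)}L<1\ \text{ for all }k,\qquad \inf_k c^{(k)}>0,\qquad \sum_{k=0}^\infty\epsilon^{(k)}<\infty. \tag{2.2}$$

**Algorithm PDPPA.**

*Step 1:* Take any $w^{(0)}=(x^{(0)},\lambda^{(0)},\pi^{(0)})\in R^{N+M+P}$ and set $k:=0$.

*Step 2:* Let $w^{(k+1)}$ be the output of SSP$(w^{(k)};c^{(k)},\epsilon^{(k)})$.

*Step 3:* If $w^{(k+1)}=w^{(k)}$, stop. Otherwise increase $k$ by one and go to Step 2.

## 3. Convergence

We begin with the two properties of $T$ that the proof uses.

**Lemma 1.** *The mapping $T$ is monotone and has a closed graph.*

**Proof.** The mapping $N_{S\times K}$ has both properties by its definition, and $H$ is continuous. It remains to check that $H$ is monotone on $S\times K$. For $w=(x,y)$ and $w'=(x',y')$ in this set,

$$\begin{aligned}
\langle H(w)-H(w'),w-w'\rangle={}&\langle F(x)-F(x'),x-x'\rangle\\
&+\langle y,\ G(x')-G(x)-\nabla G(x)^T(x'-x)\rangle\\
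&+\langle y',\ G(x)-G(x')-\nabla G(x')^T(x-x')\rangle .
\end{aligned}$$

All three terms are nonnegative, because $F$ is monotone and $\langle y,G(\cdot)\rangle$ and $\langle y',G(\cdot)\rangle$ are convex. □

Now let SSP$(w;c,\epsilon)$ run without its stopping test, and write

$$v_l=(z_{l+1},\mu_l),\qquad \delta_l=\|z_{l+1}-z_l\|,\qquad e_l=\big(0,\ cG(z_l)-cG(z_{l+1})\big).$$

Step 2 yields a vector $t_l$ such that

$$v_l+ct_l=w+e_l,\qquad t_l\in T(v_l),\qquad \|e_l\|\le cL\delta_l. \tag{3.1}$$

Indeed, the primal part of the inclusion $w+e_l\in v_l+cT(v_l)$ is (2.1). Its dual part is $y+cG(z_l)-\mu_l\in N_K(\mu_l)$, which characterizes the projection $\mu_l$. The bound on $e_l$ is the Lipschitz continuity of $G$.

**Proposition 1.** *If $c>0$ and $cL<1$, then $\delta_l\to0$. Hence procedure* SSP$(w;c,\epsilon)$ *halts for every $\epsilon>0$.*

**Proof.** For $l\ge1$, put $p=v_l-v_{l-1}$ and $q=c(t_l-t_{l-1})$. Monotonicity gives $\langle p,q\rangle\ge0$, that is, $\|p-q\|\le\|p+q\|$. By (3.1), $p+q=e_l-e_{l-1}$ has zero primal component. The primal component of $p-q=2p-(p+q)$ is therefore $2(z_{l+1}-z_l)$, and

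$$2\delta_l\le\|p-q\|\le\|p+q\|=\|e_l-e_{l-1}\|\le cL(\delta_l+\delta_{l-1}). \tag{3.2}$$

Thus $\delta_l\le\frac{cL}{2-cL}\,\delta_{l-1}$, and the ratio is smaller than one. □

**Remark.** The range $cL<1$ cannot be enlarged. Take $S=R$, $F=0$, $h(x)=x$, no inequality constraints, $c=L=1$ and $w=(1,0)$. Then $z_l$ alternates between $1$ and $0$. The longer calculation in [4] gives the smaller ratio $(cL)^2$ for the distance to the exact solution of the subproblem. The value of the ratio plays no part in the theorems, either there or here.

The next theorem covers the case in which the algorithm stops.

**Theorem 1.** *Assume* (2.2). *If algorithm* PDPPA *stops at iteration $k$, then $0\in T(w^{(k+1)})$, so $x^{(k+1)}$ solves problem* VI.

**Proof.** The last call of SSP returns $v_l=w$ for some $l$, so $z_{l+1}=z_0$. Each $z_j$ determines $z_{j+1}$, so $\{z_j\}$ and $\{\delta_j\}$ are periodic. Since $\delta_j\to0$, every $\delta_j$ is zero. Then $e_l=0$, and (3.1) gives $t_l=0$. □

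We turn to the main theorem.

**Theorem 2.** *Assume* (2.2). *Suppose that $T$ has a zero, as it does when problem* VI *has a solution and Slater's condition holds. Then every infinite sequence $\{w^{(k)}\}$ generated by algorithm* PDPPA, *from any starting point, converges to a zero $(x^*,\lambda^*,\pi^*)$ of $T$. In particular, $x^*$ solves problem* VI.

**Proof.** By Proposition 1, every call of SSP halts. At its last step, (3.1) and $c^{(k)}L<1$ give

$$w^{(k+1)}+c^{(k)}t^{(k)}=w^{(k)}+e^{(k)},\qquad t^{(k)}\in T(w^{(k+1)}),\qquad\|e^{(k)}\|\le\epsilon^{(k)}. \tag{3.3}$$

Let $\bar w$ be any zero of $T$, and put $d_k=\|w^{(k)}-\bar w\|$. For $p=w^{(k+1)}-\bar w$ and $q=c^{(k)}t^{(k)}$, monotonicity again gives $\langle p,q\rangle\ge0$. Hence

$$d_{k+1}^2+\|c^{(k)}t^{(k)}\|^2\le\|p+q\|^2=\|w^{(k)}-\bar w+e^{(k)}\|^2\le(d_k+\epsilon^{(k)})^2. \tag{3.4}$$

In particular, the nonnegative sequence $d_k+\sum_{j\ge k}\epsilon^{(j)}$ is nonincreasing, so $\{d_k\}$ converges. Then (3.4) forces $c^{(k)}t^{(k)}\to0$, and so $t^{(k)}\to0$ by (2.2).

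The bounded sequence $\{w^{(k)}\}$ has a cluster point $w^*$, and $0\in T(w^*)$ because the graph of $T$ is closed. We may therefore take $\bar w=w^*$ above. The sequence $\|w^{(k)}-w^*\|$ then converges and has a subsequence tending to zero. Thus $w^{(k)}\to w^*$, and $x^*$ solves VI by (c). □

**Remark.** The hypothesis that $T$ has a zero is necessary. If $w^{(k)}\to w^*$, then (3.3) gives $t^{(k)}\to0$, and so $0\in T(w^*)$. Solvability of VI in $x$ alone would not suffice. For example, let $S=R$, $F\equiv1$ and $g(x)=\sqrt{1+x^2}-1$, with no equality constraints. Then $X=\{0\}$ and $x^*=0$ solves VI, but $F(0)+g'(0)\lambda=1$ for every $\lambda$. Theorem 2 therefore covers every case in which the conclusion of [4, Theorem 2] can hold.

## 4. An Application to Traffic Assignment Problems

The application in [4, Section 4] follows directly. Let $S_1,\dots,S_Q\subset R^n$ be the polyhedra of feasible arc flows of $Q$ commodities, and let $C:R^n\to R^n$ be a maximal monotone travel cost. An equilibrium is a solution of the variational inequality for $C$ on $S_1+\cdots+S_Q$. It corresponds to a solution of problem VI with

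$$x=(x_0,\dots,x_Q),\qquad S=R^n\times S_1\times\cdots\times S_Q,$$

$$F(x)=(C(x_0),0,\dots,0),\qquad h(x)=x_0-\sum_{q=1}^Qx_q.$$

There is no function $g$, so Slater's condition reduces to feasibility. Moreover, $AA^T=(Q+1)I$, so $L=\sqrt{Q+1}$.

Suppose that an equilibrium exists and that (2.2) holds with this $L$. By Theorems 1 and 2, either the algorithm stops at an equilibrium or the total flows $x_0^{(k)}$ converge to one.

## 5. Conclusion

The three convergence results of [4] follow, for the same parameters and starting points, from Lemma 1 and the identity (3.1). Monotonicity of $T$ is applied once for the inner loop, in (3.2), and once for the outer loop, in (3.4). These two lines replace the comparison with the exact solution of the subproblem, the case analysis of the multiplier update, and the appeal to the general theory of the proximal point algorithm.
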